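# Greedy Pruning Provably Loses a Fractional Logarithm: Worst-Case Rates of Forward Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy forward selection prunes a large network by repeatedly adding its most useful neuron to an equally weighted subnetwork. Ye et al. (2020) state that $n$ steps leave an excess loss of $\mathcal O(1/n)$, and prove an $\mathcal O(1/n^2)$ rate under over-parameterization. Later analyses of the general case give $\mathcal O(\log n/n)$. We show that on any fixed number $m\ge3$ of data points, the worst case lies strictly between $1/n$ and $\log n/n$. If the network is over-parameterized in all directions but one, the worst-case rate is exactly $(\log n)^{1-2/m}/n$, with constants independent of $m$. For arbitrary networks it is $(\log n)^{1-\Theta(1/m^2)}/n$. The upper bounds improve the known guarantee for every fixed $m$. The lower bounds rule out a uniform $\mathcal O(1/n)$ rate already on three data points, on networks where random pruning attains that rate and two neurons are optimal.

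## 1 Introduction

Network pruning extracts a small model from a large trained one. Ye et al. (2020) gave it a theoretical basis through a simple procedure: start with no neurons, and keep adding the neuron of the large network that lowers the loss most. Their fast $\mathcal O(1/n^2)$ rate requires that convex combinations of the neurons fit the labels and every small perturbation of them.

Much less is understood when the labels cannot be fitted exactly. Proposition 1 of Ye et al. (2020) states an $\mathcal O(1/n)$ excess loss, which is the rate of random sampling. The bounds of Wolfe et al. (2021) and Pronzato (2021) for the same iteration carry an extra factor $\log n$. This leads to the following questions.

**The Selection Rate Problems:** *Is forward selection always as good as random sampling, up to a constant? If not, how much can it lose, and how does the loss depend on the number of data points? What remains of the fast rate when over-parameterization fails in a single direction?*

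We approach these questions by tracking how far the selected neurons lie from the optimal face of their convex hull.

**One Missing Direction Gives a Sharp Slow Rate.** Suppose the best fit can be perturbed in every direction orthogonal to its residual. Then the worst-case excess loss on $m$ data points has order exactly $(\log n)^{1-2/m}/n$. This is $1/n$ for $m=2$ and $(\log n)^{1/3}/n$ for $m=3$. It reaches $\log n/n$ when $m$ is of order $\log\log n$.

**The Full Logarithm Never Occurs for Fixed $m$.** Without any assumption, the worst case is $(\log n)^{1-\Theta(1/m^2)}/n$. The quadratic dependence comes from directions in which all neurons are nearly zero. Such directions can store the digits of a counter, which lets the algorithm repeat the same mistakes many times.

**Selection vs. Sampling.** On our hard networks, two neurons attain the optimal loss, and $n$ random neurons come within $\mathcal O(1/n)$ of it. Forward selection is worse than random pruning by an unbounded factor.

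**Notation.** We write $[N]=\{1,\dots,N\}$. Vector norms are Euclidean, matrix norms are operator norms, and logarithms have base two.

## 2 Problem and Method

Consider a two-layer network $f_{[N]}(x)=\frac1N\sum_{i=1}^N\sigma(x;\theta_i)$ with $\sigma(x;\theta_i)=b_i\sigma_+(a_i^\top x)$, and data $(x^{(j)},y^{(j)})_{j=1}^m$. Define
$$\phi_i=m^{-1/2}\big(\sigma(x^{(j)};\theta_i)\big)_{j\in[m]},\qquad y=m^{-1/2}\big(y^{(j)}\big)_{j\in[m]} .$$
For a multiset $S$ of neurons, the subnetwork $f_S$ is their average. Its loss is $\mathcal L[f_S]=\frac12\big\|\frac1{|S|}\sum_{i\in S}\phi_i-y\big\|^2$. Forward selection starts from $S_0=\emptyset$ and sets
$$S_{k}=S_{k-1}\cup\{i_k\},\qquad i_k\in\arg\min_{i\in[N]}\mathcal L[f_{S_{k-1}\cup\{i\}}].\tag{1}$$
Repetitions are allowed. Our results hold for every way of breaking ties.

Let $\mathcal M_N=\mathrm{conv}\{\phi_1,\dots,\phi_N\}$ have diameter $D>0$, and let $p$ be its point nearest to $y$. The best loss of a convex combination is $\mathcal L_N^*=\frac12\|p-y\|^2$. We study the *overhead*
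$$\Gamma(n)=\frac{n}{D^2}\big(\mathcal L[f_{S_n}]-\mathcal L_N^*\big),$$
and its supremum $\Gamma_m^*(n)$ over all networks and all datasets of size $m$. A uniform $\mathcal O(1/n)$ rate means that $\Gamma^*_m$ is bounded.

Every finite configuration in $\mathbb R^m$ comes from a tanh network. Take the standard basis vectors as inputs, $b_i=b=2\sqrt m\max_l\|\phi_l\|$, and $a_{ij}=\operatorname{artanh}(\sqrt m\,\phi_{ij}/b)$. We therefore identify neurons with vectors. For fixed $m$, the data and weights in our examples are bounded independently of $n$.

## 3 Theoretical Analysis

We prove two results.

*i) For arbitrary networks and fixed $m\ge 3$, the worst-case overhead is $(\log n)^{1-\Theta(1/m^2)}$.*

*ii) Under over-parameterization in all directions but one, it is $\Theta((\log n)^{1-2/m})$.*

Sections 3.1 and 3.2 state them precisely, and Section 3.3 describes the hard networks. Proofs are in the appendix.

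### 3.1 General Convergence Rate

**Theorem 1 (General Rate).** *Let $m\ge3$ and*
$$\kappa_-=1+\frac12\Big\lfloor\frac{(m-1)^2}4\Big\rfloor,\qquad \kappa_+=\frac{m(m+5)}4 .$$
*There are $c_m,C_m>0$ such that, for all sufficiently large $n$,*
$$c_m(\log n)^{1-1/\kappa_-}\ \le\ \Gamma_m^*(n)\ \le\ (\log n)^{1-1/\kappa_+}(\log\log n)^{C_m}.$$

**Remark.** The proof of Proposition 1 in Ye et al. (2020) derives a recursion $e_k\le(1-1/k)e_{k-1}+\mathcal O(D^2/k^2)$ for the excess loss. This recursion only yields $\mathcal O(D^2\log n/n)$. Theorem 1 shows that no other argument gives $\mathcal O(1/n)$ with a constant depending only on $m$, $D$ and bounds on the data and weights. It does not exclude a constant depending on the whole network, and it does not affect their $\mathcal O(1/n^2)$ theorem.

### 3.2 Sharp Rate With Nearly Over-parameterized Networks

The fast rate of Ye et al. (2020) assumes that $\mathcal M_N$ contains a ball around $y$. We remove one direction from this requirement.

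**Assumption 1 (Over-parameterization in All Directions but One).** *We have $y\notin\mathcal M_N$, and there is $\gamma>0$ such that $p+u\in\mathcal M_N$ whenever $u\perp p-y$ and $\|u\|\le\gamma D$.*

**Theorem 2 (Sharp Rate).** *There are absolute constants $c,n_0>0$ such that the following hold for every $m\ge2$.*

*(a) Under Assumption 1, $\Gamma(n)\le 2+72\gamma^{-2}(\log n)^{1-2/m}$ for all $n\ge2$.*

*(b) For every $n\ge n_0$, some network satisfies Assumption 1 with $\gamma=1/4$ and has $\Gamma(n)\ge c(\log n)^{1-2/m}$.*

*Moreover, for $m\le2$ we have $\Gamma_m^*(n)\le290$ without any assumption.*

The table lists the exponents of $\log n$ in the two theorems.

| $m$ | 2 | 3 | 4 | 5 | 6 | large $m$ |
|---|---|---|---|---|---|---|
| Assumption 1, exact | 0 | 1/3 | 1/2 | 3/5 | 2/3 | $1-2/m$ |
| General, lower bound | 0 | 1/3 | 1/2 | 2/3 | 3/4 | $1-(8+o(1))/m^2$ |
| General, upper bound | 0 | 5/6 | 8/9 | 23/25 | 31/33 | $1-(4+o(1))/m^2$ |

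For $m\ge5$ the second row exceeds the first. Thus Assumption 1 provably changes the exponent.

### 3.3 Hard Networks

Both lower bounds come from one construction.

**Proposition 3.** *For every integer $t\ge0$ there are $c,n_0>0$, depending only on $t$, with the following property. Let $s\ge2$ be an integer, $n\ge n_0$ and $\rho\in[n^{-1/4},1]$. There is a network on $m=s+t+1$ data points with $D=8$, $\|p-y\|=\rho$ and*
$$\Gamma(n)\ge c(\log n)^{1-1/\kappa},\qquad \kappa=1+\tfrac12(s-1)(t+1).$$
*Two of its neurons average to $p$. If $t=0$, it satisfies Assumption 1 with $\gamma=1/4$.*

The idea is as follows. At step $k$, the algorithm accepts a neuron at height about $\varepsilon/k$ above the optimal face if that neuron cancels the current error better by $\varepsilon$. Doing so from step $k$ to step $2k$ adds about $\varepsilon$ to the overhead. Each doubling of $k$ needs a new temptation of this kind.

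A sphere in $\mathbb R^s$ has room for $K\approx\varepsilon^{-(s-1)/2}$ temptations, and we use $1/\varepsilon$ concentric spheres. Each of the $t$ additional coordinates lets us reuse these positions $K$ times. This supplies $\varepsilon^{-\kappa}$ doublings, and we set $\varepsilon^{-\kappa}\approx\log n$.

The optimal loss $\rho^2/2$ can be as small as $n^{-1/2}/2$, so the effect does not need a badly fitted network. Three of every four steps select a new neuron, so the subnetwork has $\Theta(n)$ distinct neurons.

### 3.4 Pruning by Random Sampling

**Corollary 4.** *The networks in Proposition 3 can be chosen so that $N\ge n$ and $n$ independent uniformly sampled neurons have expected loss at most $\mathcal L_N^*+D^2/n$.*

*Proof.* Add copies of the two neurons that average to $p$ until $N\ge n$ and $\mathcal L[f_{[N]}]\le\mathcal L_N^*+D^2/(2n)$. This changes neither $\mathcal M_N$ nor the vectors selected by (1). Sampling adds a variance term of at most $D^2/(2n)$. ∎

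### 3.5 Further Discussion

Theorem 2 is tight up to absolute constants for $\gamma=1/4$. Theorem 1 determines the distance of the exponent from $1$ only up to a constant factor, which tends to $2$ as $m$ grows. The exact general exponent remains open.

Our hard networks are built for a given $n$, and we do not claim that gradient descent produces them. The upper bounds use only Euclidean geometry. They therefore apply with $m$ replaced by the affine dimension of $\{\phi_1,\dots,\phi_N,y\}$.

## 4 Related Works

**Greedy Pruning.** The algorithm and the over-parameterization condition are from Ye et al. (2020). The same iteration is the ensemble selection with replacement of Caruana et al. (2004). Wolfe et al. (2021, Lemma 1) prove an $\mathcal O(\log n/n)$ bound relative to the loss of the full network. Ye, Wu and Liu (2020) obtain exponential rates, with network-dependent constants, by using unequal weights and imitating the full network. Their target lies inside the convex hull.

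**Frank–Wolfe and Herding.** The step size $1/k$ gives $\log n/n$ bounds for Frank–Wolfe (Freund and Grigas, 2016) and for greedy minimization of maximum mean discrepancy (Pronzato, 2021). The step size $2/(k+1)$ removes the logarithm but gives up equal weights. With equal weights, Pronzato removes it when the best affine combination of the candidates is convex. Bach (2020) removes it asymptotically for Frank–Wolfe on a fixed polytope under regularity conditions. We know of no earlier bound in this setting with a fractional power of the logarithm. The boundedness step in Theorem 2(a) is the herding argument of Chen et al. (2010), as used by Ye et al. (2020).

**Last Iterates in Fixed Dimension.** Beretta et al. (2026) show that the logarithm in the last-iterate error of the constant-step subgradient method disappears in fixed dimension. For forward selection it disappears only in part. Our Lemma 7 adapts their argument to an objective that varies monotonically in time.

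**Convex Approximation and Counters.** The use of $\sqrt\varepsilon$-separated points on a sphere comes from polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975), and Lemma 6 is a volume argument in that tradition. Making a greedy rule run through a counter goes back to Klee and Minty (1972). The sampling bound in Corollary 4 is Maurey's argument (Pisier, 1981).

## 5 Conclusion

On a fixed number $m\ge3$ of data points, forward selection can lose a fractional power of $\log n$ against random sampling, but never the whole logarithm. The power is exactly $1-2/m$ when over-parameterization fails in one direction, and $1-\Theta(1/m^2)$ in general.

## A Proofs

### A.1 Reduction to Heights

For the upper bounds, rescale so that $D=1$ and put $r=m-1$.

Suppose $y\in\mathcal M_N$. Then some $\phi_i-y$ has nonpositive inner product with the current sum of residuals. Each step increases the squared norm of that sum by at most $1$, so $\Gamma(n)\le1/2$.

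From now on let $\rho=\|p-y\|>0$ and $\nu=(p-y)/\rho$. Write each neuron as
$$\phi=p+v+(h/\rho)\nu,\qquad v\in\nu^\perp\cong\mathbb R^r ,$$
and call $h$ its *height*. We have $\|v\|\le1$ and $0\le h\le\rho$. Since $p\in\mathcal M_N$, the vectors $v$ of the neurons of height zero have $0$ in their convex hull.

Let $(v_k,h_k)$ be the neuron selected at step $k$. Define
$$w_k=\sum_{l\le k}v_l,\qquad H_k=\sum_{l\le k}h_l,\qquad Z_k=\tfrac12\big(\|w_k\|^2+H_k^2/\rho^2\big).$$
Expanding the square gives
$$k^2\big(\mathcal L[f_{S_k}]-\mathcal L_N^*\big)=kH_k+Z_k.\tag{2}$$
Step $k$ therefore minimizes $c(w_{k-1},v)+\pi_k(h)$, where
$$c(w,v)=\langle w,v\rangle+\tfrac12\|v\|^2,\qquad \pi_k(h)=kh+\big(H_{k-1}h+\tfrac12h^2\big)/\rho^2 .$$
The minimum value is $V_k=Z_k-Z_{k-1}+kh_k$.

Comparing with a neuron of height zero that has $\langle w_{k-1},v\rangle\le0$ gives $V_k\le1/2$. Summing yields $Z_k+\sum_{l\le k}lh_l\le k/2$. Hence $h_k\le1/2$ and
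$$\|w_k\|\le\sqrt k,\qquad H_k\le\rho\sqrt k,\qquad \sum_{T/2<k\le T}h_k\le1,\qquad H_n\le\Gamma(n)\le H_n+\tfrac12.\tag{3}$$
The penalty $\pi_k(h)$ is nondecreasing in $k$. By (3) and $h\le\rho$,
$$\pi_k(h)\le2kh\qquad\text{for }k\ge4/\rho^2.\tag{4}$$

### A.2 Proof of Theorem 1

The lower bound is Proposition 3 with $s-1=\lceil(m-1)/2\rceil$ and $t+1=\lfloor(m-1)/2\rfloor$.

For the upper bound, let $L=\lceil\log n\rceil$ be large, and let $\Lambda$ be the least power of two with $\Lambda\ge L^2$. We continue the run beyond step $n$ as needed. Write $A\lesssim B$ if $A\le C(\log L)^CB$ with $C$ depending only on $m$. A quantity is *negligible* if its absolute value is $\lesssim1/\Lambda$.

**Step 1: Windows.** Split the steps into blocks $(T/2,T]$ with $T=1,2,4,\dots,2^L$. By (3), the blocks with $T<\max(\Lambda,4/\rho^2)$ contribute $\lesssim1$ to $H_n$. So do the blocks of total height less than $1/L$.

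Group the other blocks dyadically by total height, take the group contributing most, and keep every $(\log\Lambda)$-th block in it. We obtain $\varepsilon\in[1/L,1]$ and $P\le L$ blocks, each of total height at least $\varepsilon$. Their right endpoints satisfy
$$T_1\ge\max(\Lambda,4/\rho^2),\qquad T_{j+1}\ge\Lambda T_j,$$
and $H_n\lesssim1+P\varepsilon$. It suffices to prove $P\lesssim\varepsilon^{-\kappa_+}$, because then $P\varepsilon\lesssim P^{1-1/\kappa_+}\le L^{1-1/\kappa_+}$.

*Window* $j$ consists of the steps $T_j/\Lambda<k\le T_j$. Let $\mathbb E_j$ denote the sum over these $k$, divided by $T_j$. Then
$$\mathbb E_j\,\pi_k(h_k)\ge\varepsilon/2,\qquad \mathbb E_j\,T_jh_k\le\log\Lambda.\tag{5}$$

**Step 2: Normalization.** Let $W_j$ be the convex hull of the unit ball $\mathbb B$ and the points $\pm w_k$ with $k\le T_j$. John's theorem (John, 1948) gives an ellipsoid containing any symmetric convex body in $\mathbb R^r$ and contained in its $\sqrt r$-fold dilate. Thus
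$$W_j\subseteq B_j\mathbb B\subseteq\sqrt r\,W_j,\qquad B_j=O_j\,\mathrm{diag}(\lambda_{1,j},\dots,\lambda_{r,j}),$$
where $O_j$ is orthogonal and $\sqrt{rT_j}\ge\lambda_{1,j}\ge\dots\ge\lambda_{r,j}\ge1$. For $j\le l$, put $M_{lj}=B_l^{-1}B_j$. Since $W_j\subseteq W_l$,
$$\|M_{lj}\|\le\sqrt r,\qquad \lambda_{a,j}\le\sqrt r\,\lambda_{a,l}\quad(a\in[r]).\tag{6}$$

For $k$ in window $j$, define $\omega_k=1+\|B_j^\top v_k\|+T_jh_k$. We claim that
$$\mathbb E_j\,\omega_k\lesssim1.\tag{7}$$
Fix $w=w_{i}$ with $i\le T_j$. Lemma 7 at step $i+1$ and (4) give $\langle w,v_k\rangle\ge-2m-1-4T_jh_k$. Also, by (3),
$$\mathbb E_j\langle w,v_k\rangle=\langle w,w_{T_j}-w_{T_j/\Lambda}\rangle/T_j\le2 .$$
With (5), these give $\mathbb E_j|\langle w,v_k\rangle|\lesssim1$. This bound is trivial for $w\in\mathbb B$, so it holds on $W_j$ by convexity. Applying it to the columns of $B_j/\sqrt r$ proves (7).

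**Step 3: Moments.** Let $G_j=\mathbb E_j\,(B_j^\top v_k)(B_j^{-1}w_{k-1})^\top$. Its entries are $\lesssim1$ in absolute value, by (7). Use superscripts for coordinates in the basis $O_j$, and abbreviate $\lambda_a=\lambda_{a,j}$. Then $(G_j)_{ba}=(\lambda_b/\lambda_a)\,\mathbb E_j\,w_{k-1}^av_k^b$.

Sum the identity
$$w_{k-1}^av_k^b+v_k^aw_k^b=w_k^aw_k^b-w_{k-1}^aw_{k-1}^b$$
over the window. Using $|w_k^a|\le\lambda_a$, $\mathbb E_j|v_k^a|\lesssim1/\lambda_a$ and $\lambda_a^2\le rT_j$, we get $|\mathbb E_j\,w_{k-1}^av_k^b|\lesssim\lambda_b/\lambda_a$. For $a=b$, the same identity and $\|w_{T_j/\Lambda}\|^2\le T_j/\Lambda$ give $2(G_j)_{aa}\ge-1/\Lambda-\mathbb E_j(v_k^a)^2$. Therefore
$$|(G_j)_{ba}|\lesssim(\lambda_{b,j}/\lambda_{a,j})^2,\qquad -(G_j)_{aa}\lesssim1/\Lambda+1/\lambda_{a,j}.\tag{8}$$

**Step 4: Chains.** For $F\subseteq[r]$, an *$F$-chain* is a set of windows in which any two windows $j<l$ satisfy
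$$\lambda_{a,l}\le2\sqrt r\,\lambda_{a,j}\quad(a\in F),\qquad \lambda_{a,l}\ge\Lambda\lambda_{a,j}/\sqrt r\quad(a\notin F).$$
Indices in $F$ are *frozen* and the others are *growing*. The main lemma says that growing directions do not lengthen a chain.

**Lemma 5.** *Every $F$-chain has $\lesssim\varepsilon^{-(|F|+3)/2}$ windows.*

To deduce the theorem, put $\tau_a(j)=\lfloor\log\max_{i\le j}\lambda_{a,i}\rfloor$, which is nondecreasing in $j$. Let $P_s$ be the greatest length of a stretch of consecutive windows on which at least $s$ of the $\tau_a$ are constant. Set $P_{r+1}=1$.

Take a stretch on which $\tau_a$ is constant for all $a\in F$, where $|F|=s$. Within it, any other $\tau_a$ keeps one value for at most $P_{s+1}$ windows. It therefore grows by at least $\log\Lambda+1$ when $j$ grows by $(\log\Lambda+1)P_{s+1}$. By (6), windows at this spacing form an $F$-chain.

Lemma 5 gives $P_s\lesssim\varepsilon^{-(s+3)/2}P_{s+1}$. Since $\sum_{s=0}^{r}(s+3)/2=\kappa_+$, we conclude that $P=P_0\lesssim\varepsilon^{-\kappa_+}$. ∎

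#### A.2.1 Proof of Lemma 5

We construct a single projection $\Pi$ of rank $|F|$ that captures the interaction of each window with later ones.

Discard the first and last windows of the chain, and relabel the rest $0,\dots,K$. Split $[r]$ into *runs*, the maximal intervals that are entirely frozen or entirely growing. Block matrices below refer to this partition. Statements about their shape and diagonal blocks hold up to negligible errors.

**Step 1: Triangular structure.** For all remaining windows $j,l$, in either order,
$$\lambda_{b,l}/\lambda_{a,j}\ \text{ is negligible if the run of $a$ precedes the run of $b$.}\tag{9}$$
It suffices to check this at a boundary between runs, where $b=a+1$. If $a$ is growing and $b$ is frozen, compare both axes with the discarded first window. In the opposite case, compare with the discarded last window. The first window also shows that $1/\lambda_{a,j}$ is negligible for growing $a$.

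For $j\le l$ we have
$$(M_{lj})_{ba}=(\lambda_{a,j}/\lambda_{b,l})\,(O_l^\top O_j)_{ba}.$$
This has three consequences.

1. By (9), $M_{lj}$ is block lower triangular.
2. If $j<l$, its growing diagonal blocks are strictly lower triangular. Indeed, $\lambda_{b,l}\ge\lambda_{a,l}\ge\Lambda\lambda_{a,j}/\sqrt r$ for growing $a$ and $b\le a$.
3. Its frozen diagonal blocks have inverses bounded in terms of $m$. Indeed, (6) and (9) show that the orthogonal matrix $O_l^\top O_j$ is block upper triangular. Its diagonal blocks are contractions, so each has determinant at least $1/2$ in absolute value. The frozen ratios $\lambda_{a,j}/\lambda_{a,l}$ are at least $1/(2\sqrt r)$, which bounds the determinants of the frozen blocks of $M_{lj}$ away from zero.

**Step 2: The projection.** Let $A$ be the inverse of the principal submatrix of $M_{K0}$ on $F$, padded with zeros to size $r\times r$. It is bounded and block lower triangular, and $AM_{K0}A=A$. Hence
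$$\Pi=B_0AB_K^{-1}$$
satisfies $\Pi^2=\Pi$ exactly.

The matrix $\Pi_j=B_j^{-1}\Pi B_j=M_{j0}AM_{Kj}$ is bounded and block lower triangular. Since $M_{K0}=M_{Kj}M_{j0}$, its frozen diagonal blocks are identities and its growing diagonal blocks vanish.

It follows that $M_{j+1,j}(I-\Pi_j)=B_{j+1}^{-1}(I-\Pi)B_j$ is strictly lower triangular. A product of $r$ consecutive such matrices is negligible, and it equals $B_{j+r}^{-1}(I-\Pi)B_j$. So for $k$ in window $j$ and $k'$ in a window $l\ge j+r$,
$$|\langle(I-\Pi)w_{k-1},v_{k'}\rangle|\lesssim\omega_{k'}/\Lambda.\tag{10}$$

Within one window,
$$\mathbb E_j\langle(I-\Pi)w_{k-1},v_k\rangle=\sum_{a,b}(I-\Pi_j)_{ba}(G_j)_{ba}.$$
Above the diagonal blocks, the first factor is negligible. Below them, the second factor is negligible by (8) and (9). What remains is $\sum_{a\notin F}(G_j)_{aa}$. By (8),
$$-\mathbb E_j\langle(I-\Pi)w_{k-1},v_k\rangle\lesssim1/\Lambda.\tag{11}$$

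**Step 3: Counting.** Define $\Delta(k,k')=c(\Pi w_{k-1},v_{k'})-V_k$. For $k,k'$ as in (10), the greedy choice at step $k$ and (4) give
$$c(w_{k-1},v_{k'})-V_k\ge-\pi_k(h_{k'})\ge-2T_jh_{k'}\ge-2\omega_{k'}/\Lambda .$$
With (10), this yields $-\Delta(k,k')/\omega_{k'}\lesssim1/\Lambda$.

On the other hand, $\Delta(k,k)=-\pi_k(h_k)-\langle(I-\Pi)w_{k-1},v_k\rangle$. By (5), (11) and $\varepsilon\ge1/L$, we have $\mathbb E_j\Delta(k,k)\le-\varepsilon/4$. By (7), each window contains a step with $-\Delta(k,k)/\omega_k\gtrsim\varepsilon$. Choose one from every $r$-th window, and call these steps $k_1<k_2<\cdots$.

Let a subscript $F$ denote restriction to the coordinates in $F$. Define vectors in $\mathbb R^{|F|+2}$ by
$$g_i=\big((AB_K^{-1}w_{k_i-1})_F,\ 1,\ -V_{k_i}\big),\qquad q_i=\omega_{k_i}^{-1}\big((B_0^\top v_{k_i})_F,\ \tfrac12\|v_{k_i}\|^2,\ 1\big).$$
Then $\langle g_i,q_{i'}\rangle=\Delta(k_i,k_{i'})/\omega_{k_{i'}}$. Both families are bounded in terms of $m$, by (6) and Lemma 7. Rescale them into the unit ball. For $i<i'$ we then have $\langle g_i,q_{i'}-q_i\rangle\ge e$, with a common $e\gtrsim\varepsilon$.

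For $z=q_i-g_i$, this gives $\|z-q_{i'}\|^2\ge\|z-q_i\|^2+2e$. Lemma 6, with $X_i=\{q_{i'}:i'\ge i\}$ and $R=1$, shows that there are $\lesssim\varepsilon^{-(|F|+3)/2}$ chosen steps. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Assumption 1 forces $\gamma\le1/2$. It also provides a neuron of height zero with $\langle w_{k-1},v\rangle\le-\gamma\|w_{k-1}\|$. Comparing with this neuron gives
$$\|w_k\|^2\le\|w_{k-1}\|^2-2\gamma\|w_{k-1}\|+1 .$$
The right side is convex in $\|w_{k-1}\|$. It equals $1$ at $0$ and $R^2$ at $R=1/(2\gamma)\ge1$. By induction, $\|w_k\|\le R$ for all $k$.

Steps with $h_k\le1/n$ contribute at most $1$ to $H_n$. For integers $1\le j\le\log n$, let $e_j$ be the sum of those $h_k$, $k\le n$, that lie in $(2^{-j-1},2^{-j}]$. Let $X_j$ be the set of vectors $v$ of neurons with height at most $2^{-j}$. These sets are nonempty and decreasing.

Suppose $e_j>0$, and let $k$ be the last step counted in $e_j$. Then $e_j\le k2^{-j}\le2kh_k$. A neuron $(v,h)$ with $h\le2^{-j-2}$ has $\pi_k(h_k)-\pi_k(h)\ge kh_k/2$. The greedy choice therefore gives
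$$\|w_{k-1}+v\|^2\ge\|w_{k-1}+v_k\|^2+e_j/2\qquad\text{for all }v\in X_{j+2}.$$
This is the hypothesis of Lemma 6 with $z=-w_{k-1}$, since $v_k\in X_j$ and $\|z-v_k\|=\|w_k\|\le R$. When $e_j=0$ the hypothesis is trivial. Applying the lemma separately to odd and even $j$ gives
$$\sum_j(e_j/32)^{m/2}\le2(3R)^{m-1}\le(3R)^m .$$
By Hölder's inequality, $\sum_je_j\le288R^2(\log n)^{1-2/m}$. Together with (3), this proves (a).

If $m=2$, then $w_k$ is a scalar. Comparing with a neuron of height zero with $w_{k-1}v\le0$ shows that $|w_k|\le1$, without any assumption. The argument above with $R=1$ gives $\Gamma(n)\le290$. The case $m=1$ embeds in the plane.

**Lower bound.** For $m\ge3$, apply Proposition 3 with $t=0$ and $s=m-1$, so that $\kappa=m/2$. For $m=2$, take $y=(0,-1)$ and the neurons $(\pm\frac12,0)$ and $(0,\frac1{16})$. The first step selects the last neuron, so $\Gamma(n)\ge1/16$ by (3). ∎

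### A.4 Proof of Proposition 3

Notation in this subsection is local. We work in $\mathbb R^s\times\mathbb R^{t+1}$, with basis $e_0,\dots,e_t$ in the second factor, and set $y=(0,-\rho e_0)$. Every neuron $(v,\xi)$ will have norm at most $4$ and $\xi_0\ge0$.

We first include *anchors* $(v,0)$, where $v$ ranges over a finite symmetric subset of the sphere of radius $4$ whose convex hull contains the ball of radius $2$. Then $p=0$ and $D=8$, and two opposite anchors average to $p$. For $t=0$, Assumption 1 holds with $\gamma=1/4$.

At step $k$, let $w$ be the sum of the previously selected $v$. Let $z$ be $k\rho e_0$ plus the sum of the previously selected $\xi$. Rule (1) minimizes the *cost*
$$\tfrac12\|w+v\|^2+\mathrm{price}(\xi),\qquad \mathrm{price}(\xi)=\langle z,\xi\rangle+\tfrac12\|\xi\|^2 .$$
By (2), $64\,\Gamma(n)$ is at least the sum of the heights $\rho\xi_0$ over the first $n$ steps. We first design a schedule for the $\xi$, and then choose the $v$ so that (1) follows it.

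**Step 1: Parameters.** Let $L=\log n$ and $\delta=10^{-3}$. Let $\varepsilon$ be the largest power of two not exceeding $c_0L^{-1/\kappa}$, and put
$$K=\Big\lfloor\frac{(\delta/(8\sqrt\varepsilon))^{s-1}}{t+1}\Big\rfloor,\qquad Y=\Big\lfloor\frac\delta{4\varepsilon}\Big\rfloor .$$
For small $c_0$ we have $K\ge\big(\delta/(16(t+1)\sqrt\varepsilon)\big)^{s-1}$ and $Y\ge\delta/(8\varepsilon)$. We can therefore fix $c_0\le\delta$, depending only on $t$, such that
$$YK^{t+1}\ge L+1,\qquad K\ge8,\qquad 8^{-t}2^{d-2}>3+4d\quad\text{for all }d\ge K.\tag{12}$$

Set $\alpha_i=8^{i-t}\varepsilon$ for $0\le i\le t$, and $T=32(t+1)^2/(\alpha_0\rho^2)$. Define
$$\beta_{0,j}=\frac{\alpha_02^{-j}}{\rho T},\qquad \beta_{i,j}=\alpha_i2^{-j}\quad(i\ge1).$$
A *type* is a pair $(i,j)$ with $0\le i\le t$ and $0\le j<YK^{t+1-i}$. Its vector is
$$\xi^{i,j}=\beta_{i,j}\,e_i-\beta_{i+1,\lfloor j/K\rfloor}\,e_{i+1}.$$
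Here and below, terms involving coordinate $t+1$ are omitted. The *site* of the type is $(i,j\bmod K)$. Its *layer* is $\lfloor j/K^{t+1-i}\rfloor$, which is less than $Y$.

**Step 2: The schedule.** A *round* of a given type has four steps. Its third step adds the vector of that type, and the other three have $\xi=0$.

There are phases $J=0,\dots,YK^{t+1}-1$. Put $J_i=\lfloor J/K^i\rfloor$ for $0\le i\le t+1$. In phase $J$, an *$i$-sweep* consists of rounds of types $(t,J_t),(t-1,J_{t-1}),\dots,(i,J_i)$, in this order. All these types have layer $J_{t+1}$, and their vectors sum to $\beta_{i,J_i}e_i$. Phase $J$ has two parts.

1. For $i=t,\dots,1$, perform $i$-sweeps until $z_i=2^{J_i}$. This value is reached exactly, because $z_i$ starts at $0$, $2^{J_i-1}$ or $2^{J_i}$, and $\alpha_i$ is a power of two.
2. Perform $0$-sweeps until the total number of steps is at least $T2^J$.

For $i\ge1$ there are at most $4^{J_i}/\alpha_i\le2^J/\alpha_0$ $i$-sweeps. So the first part takes at most $T2^J/8$ steps. One sweep takes at most $T/8$ steps. By induction, the first part ends by step $\frac34T2^J$, and the phase ends between steps $T2^J$ and $T2^J+T/8$.

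Each phase thus contains at least $T2^J/(16(t+1))$ $0$-sweeps. Its total height is at least $\alpha_0/(16(t+1))$. By (12), the schedule lasts at least $n$ steps. Since $T=\mathcal O_t(L\sqrt n)$, at least $L/3$ phases finish by step $n$ when $n\ge n_0(t)$. If (1) follows the schedule, then $\Gamma(n)\ge c'L\varepsilon\ge cL^{1-1/\kappa}$, as required.

Put $\zeta_0=z_0/(\rho T)$ and $\zeta_i=z_i$ for $i\ge1$. At step $k$ we have $k\rho\le z_0\le\frac{33}{32}k\rho$. During an $i$-sweep, a coordinate $i'>i$ rises by at most $\alpha_{i'}$ and then returns. Hence, throughout phase $J$,
$$0\le\zeta_i\le2^{J_i+1},\qquad \zeta_i\ge2^{J_i-1}\ \text{ if }J_i\ge1.\tag{13}$$
In a round of type $(i,J_i)$ with $i<t$, we also have $\zeta_{i+1}\ge2^{J_{i+1}}$.

**Step 3: Prices.** In phase $J$, the *adjusted price* of a type of layer $\ell$ is its price plus $4\varepsilon(\ell-J_{t+1})$. We claim that at every step:

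- **(P1)** Every type has price at least $-4\varepsilon$ and adjusted price at least $-8\varepsilon$.
- **(P2)** The scheduled type has price and adjusted price at most $3\varepsilon$.
- **(P3)** The scheduled type has strictly smaller adjusted price than every other type at its site.

The price of a type $(i,j)$ is
$$\alpha_i2^{-j}\zeta_i-\alpha_{i+1}2^{-\lfloor j/K\rfloor}\zeta_{i+1}+\tfrac12\|\xi^{i,j}\|^2,$$
and the last term lies in $[0,\alpha_i]$. Put $d=J_i-j$ and $g=J_{i+1}-\lfloor j/K\rfloor$.

If $d<K$, then $g\le1$, so the price is at least $-4\varepsilon$ by (13). The layer is at least $J_{t+1}-1$.

If $d\ge K$, then $g\le d/8+1$. By (12) and (13), the price is at least
$$\alpha_i(2^{d-1}-2^{g+4})\ge\alpha_i2^{d-2}>(3+4d)\varepsilon .$$
The layer is at least $J_{t+1}-d$, so the adjusted price exceeds $3\varepsilon$. These two cases prove (P1).

Now let $(i,J_i)$ be the scheduled type. Put $A=\alpha_{i+1}2^{-J_{i+1}}\zeta_{i+1}$ if $i<t$, and $A=0$ if $i=t$. Its price is at most $3\alpha_i-A$, which proves (P2).

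Types at the same site with $j<J_i$ have $d\ge K$, so their adjusted price exceeds $3\varepsilon$. Consider $j\ge J_i+K$. If $i<t$, then $A\ge8\alpha_i$, the price is at least $-A/2>3\alpha_i-A$, and the layer is no smaller. If $i=t$, the price is nonnegative and the layer is larger, so the adjusted price is at least $4\varepsilon$. This proves (P3).

**Step 4: The neurons.** Fix orthogonal vectors $a,b\in\mathbb R^s$ with $\|a\|=1$ and $\|b\|=2/3$. A maximal $4\sqrt\varepsilon$-separated subset of the ball of radius $\delta/2$ in $a^\perp$ has at least $(\delta/(8\sqrt\varepsilon))^{s-1}\ge(t+1)K$ points. Lift these points to the unit sphere near $a$, and assign one to each site.

Number the rounds $q=1,\dots,Q$. Choose distinct unit vectors $u_q$, each very close to the point assigned to the site of round $q$. We can ensure that $\|u_q-a\|\le\delta$ and
$$\|u_q-u_{q'}\|^2\ge12\varepsilon\quad\text{whenever rounds $q,q'$ have different sites.}\tag{14}$$

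Let $\xi^{(q)}$ and $\ell_q$ be the vector and layer of the type of round $q$. Put $R_q=\sqrt{1+8\varepsilon\ell_q}\in[1,1+\delta]$ and $u_{Q+1}=u_1$. Choose $\mu\in(0,\delta)$ such that the points $R_qu_q$, $q\le Q$, are more than $4\mu$ apart. Round $q$ contributes four neurons.

| Step | State $w$ before the step | Neuron |
|---|---|---|
| 1 | $\mu(u_1-u_q)$ | $(b-\mu u_1,\ 0)$ |
| 2 | $b-\mu u_q$ | $((1+\mu)u_q-b,\ 0)$ |
| 3 | $u_q$ | $(-(1+R_q)u_q,\ \xi^{(q)})$ |
| 4 | $-R_qu_q$ | $(R_qu_q+\mu(u_1-u_{q+1}),\ 0)$ |

Each neuron leads to the next listed state, and round $1$ starts at $w=0$. The network consists of these neurons and the anchors.

**Step 5: Forward selection follows the schedule.** We argue by induction on the step. The listed states are within $3\delta$ of $0,b,a,-a$. The listed vectors $v$ are within $4\delta$ of $b,a-b,-2a,a$. At these reference points, $\|w+v\|^2$ takes the following values.

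| $w\ \backslash\ v$ | $b$ | $a-b$ | $-2a$ | $a$ |
|---|---|---|---|---|
| $0$ | **4/9** | 13/9 | 4 | 1 |
| $b$ | 16/9 | **1** | 40/9 | 13/9 |
| $a$ | 13/9 | 40/9 | **1** | 4 |
| $-a$ | 13/9 | 4/9 | 9 | **0** |

In each row the diagonal entry is smallest, with a cost advantage of at least $2/9$. The perturbations change each cost by at most $22\delta$. By (P1) and (P2), prices reduce the advantage by at most $7\varepsilon$. Anchors cost more than $4$. So each step selects a neuron listed for that step in some round $q'$. It remains to show that it is the neuron of the current round $q$.

At step 1 all rounds have the same neuron.

At step 2 the cost is $\frac12\|(1+\mu)u_{q'}-\mu u_q\|^2$. It is uniquely minimized at $q'=q$.

At step 3 the cost is
$$\tfrac12+4\varepsilon\ell_{q'}+\mathrm{price}(\xi^{(q')})+\tfrac12(1+R_{q'})\|u_q-u_{q'}\|^2 .$$
Up to a common constant, this is the adjusted price plus a distance term. That term vanishes for $q'=q$ and is at least $\|u_q-u_{q'}\|^2>0$ otherwise. Another round of the same type loses by the distance term. A round of a different type at the same site loses by (P3). A round at another site gains at most $11\varepsilon$ in adjusted price, and loses at least $12\varepsilon$ by (14).

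At step 4 we have $\|w+v\|\le2\mu$ for $q'=q$, and $\|w+v\|>2\mu$ otherwise.

Thus (1) follows the schedule. ∎

## B Technical Lemmas

**Lemma 6.** *Let $X_1\supseteq\dots\supseteq X_{Q+1}$ be nonempty finite subsets of the unit ball of $\mathbb R^d$. Let $R\ge1$ and $e_1,\dots,e_Q\ge0$. Suppose that for each $i\le Q$ there are $v\in X_i$ and $z\in\mathbb R^d$ with*
$$\|z-v\|\le R,\qquad \mathrm{dist}(z,X_{i+1})^2\ge\|z-v\|^2+e_i .$$
*Then $\sum_i(e_i/16)^{(d+1)/2}\le(3R)^d$.*

**Lemma 7.** *In the setting of Appendix A.1, $-2m\le V_k\le1/2$ for all $k$.*

### B.1 Proof of Lemma 6

Let $\psi_i(u)=\mathrm{dist}(u,X_{i+1})-\mathrm{dist}(u,X_i)$. These functions are nonnegative and their sum is at most $2$.

Fix $i$ with $e_i>0$. Put $a=\|z-v\|$ and $b=\sqrt{a^2+e_i}\le R+2$. On the ellipsoid
$$E=\{u:\|u-z\|+\|u-v\|\le(a+b)/2\}$$
we have $\psi_i(u)\ge b-\|u-z\|-\|u-v\|\ge(b-a)/2$.

The ellipsoid lies in $3R\,\mathbb B$, where $\mathbb B$ is the unit ball. It has one semi-axis of length $(a+b)/4$, and $d-1$ semi-axes of length $\frac14\sqrt{(b-a)(b+3a)}\ge\sqrt{e_i}/4$. Hence
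$$\int_{3R\mathbb B}\psi_i\ \ge\ \frac{e_i}8\Big(\frac{\sqrt{e_i}}4\Big)^{d-1}\mathrm{vol}(\mathbb B)=2\Big(\frac{e_i}{16}\Big)^{(d+1)/2}\mathrm{vol}(\mathbb B).$$
The integrals sum to at most $2(3R)^d\,\mathrm{vol}(\mathbb B)$. ∎

### B.2 Proof of Lemma 7

The upper bound was shown in Appendix A.1. For the lower bound we follow the last-visit argument of Beretta et al. (2026).

Put $U_k=-V_k$, so that $U_1\le0$. For $l\le k$, the neuron $(v_k,h_k)$ was available at step $l$, and $\pi_l\le\pi_k$. Therefore
$$\langle w_{k-1}-w_{l-1},v_k\rangle\le U_l-U_k.\tag{15}$$
Taking $l=k-1$ gives $U_k\le U_{k-1}+1$.

Suppose that $U_n>2m$ for some $n$. For $i=0,\dots,m$, let $k_i$ be the last $k\le n$ with $U_k\le2i$, and put $x_i=w_{k_i-1}$. Then $2i-1<U_{k_i}\le2i$ and $k_0<\dots<k_m<n$.

Fix $i<j$ and let $o=(x_i+x_j)/2$. For $k_j\le k\le n$ we have $U_k\ge U_{k_j}>U_{k_i}+1$. Averaging (15) over $l=k_i$ and $l=k_j$ gives $\langle w_{k-1}-o,v_k\rangle<-1/2$. Hence $\|w_k-o\|<\|w_{k-1}-o\|$ for these $k$.

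It follows that $\|w_n-o\|<\|x_j-o\|$, which means $\langle w_n-x_i,w_n-x_j\rangle<0$. We have found $m+1=r+2$ vectors in $\mathbb R^r$ with pairwise negative inner products. At most $r+1$ such vectors exist, a contradiction. ∎
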